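# Rumor correction maximization in social networks: a short proof of the sandwich guarantee under a corrected stopping rule

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rumor correction; Boost nodes; Approximation ratio; Stopping rule

## Abstract

A correction spreads further through a social network when some users are made more receptive to it. Zhang, Yang and Du studied how to choose $k$ such boost nodes and stated a data-dependent approximation guarantee for a sampling algorithm. We give a short, self-contained proof of this guarantee for the algorithm with a corrected stopping rule. A correction is necessary, because the printed algorithm can fail when the optimum is small. The corrected algorithm attains the stated ratio, with the stated probability, on every instance with positive optimum. Its expected number of samples is inversely proportional to the optima of the bounding functions. The proof rests on one elementary inequality, which compares a poor solution directly with an optimal one at all sample sizes at once. The same inequality removes the exact evaluation of the objective required by the last step of the algorithm.

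## 1. Introduction

Once a rumor has spread, one may try to bring the truth to the users who accepted it. Besides recruiting seed users, a campaign can *boost* other users, making them easier to convince. The *Boosting Rumor Correction Maximization* (BRCM) problem of Zhang, Yang and Du [1] asks for $k$ boost nodes that maximize the expected number $f$ of corrected users.

The function $f$ is not submodular. The algorithm of [1] therefore maximizes two submodular bounds $f^-\le f\le f^+$ by sampling, obtains sets $B_L$ and $B_U$, and returns the best of these and a heuristic set. The main theorem [1, Theorem 3] asserts that, with probability at least $1-\delta$, the approximation ratio is

$$
\max\left\{\frac{f^-(B_L^*)}{f(B_O^*)},\ \frac{f(B_U)}{f^+(B_U)}\right\}(1-1/e-\varepsilon), \tag{1}
$$

where $B_O^*$ maximizes $f$ and $B_L^*$ maximizes $f^-$.

The difficulty is to show that sampling stops late enough, although the optimum is unknown. The argument in [1] uses two Chernoff bounds, a sample-size lemma with a split error budget, two confidence bounds quoted from [2] for two independent sample collections, and a union bound over rounds. It also caps the sample size in a way that presupposes $f^-(B_L^*)\ge k$. This need not hold, and the theorem is false for the algorithm as printed (Appendix A).

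We stop when the greedy set covers a prescribed number of samples. To return a poor set, the algorithm must then have seen it keep pace with an optimal set over many hits. A single product of random variables shows that this is unlikely. Our contributions are as follows.

- We prove the ratio (1), with probability at least $1-\delta$, under this stopping rule whenever $f(B_O^*)>0$. The bounding functions, the greedy selection and the final exact comparison are those of [1]. The proof quotes no concentration inequality and needs no estimate of the optimum, validation sample or union bound over rounds.
- We bound the expected number of samples. If $f^-(B_L^*)\ge k$, it is within a constant factor of the cap in [1]. For smaller positive optima the bound grows inversely with the optimum and need not be polynomial in the input size.
- We show that the final comparison can be made by sampling, with the same guarantee.

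Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 contains the algorithm and its proof. Section 5 concludes.

## 2. Background and related work

**Influence maximization.** Kempe et al. [3] introduced the live-edge description of independent cascades and applied the greedy bound of Nemhauser et al. [4]. Borgs et al. [5] reduced the problem to covering random sets. IMM [6] chooses the sample size by estimating the optimum, and Chen [7] repaired its treatment of this random sample size. OPIM-C [2] uses confidence bounds instead.

Among recent treatments, Zhang [8] gives a short Chernoff argument for a fixed sample size and determines that size in a separate phase. Seddighin [9] analyzes a threshold on the total size of the samples. Both use the fact that their samples are nonempty, which fails for BRCM.

**Boosting and sandwich approximation.** The sandwich strategy is due to Lu et al. [10]. Lin et al. [11] introduced the boosting model, potentially reverse reachable graphs and the lower bound used here, and combined them with IMM. The upper bound is from [1]. A recent sandwich method for influence minimization [12] relies on OPIM-C, and that paper points out that the final comparison of candidates needs care. Lemmas 1–3 below and the inequalities in the proof of Theorem 1 are known from [1,3,4,10,11]. We include their proofs for completeness.

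**Stopping rules.** Sampling until a fixed number of successes is the method of Dagum et al. [13]. Applying it to the coverage of the greedy set is the idea of the BCT algorithm of Nguyen et al. [14], which is the closest predecessor of our Algorithm 1. We claim no novelty for the rule. Our analysis uses Ville's maximal inequality [15], and products of this kind are familiar in sequential comparisons of two Bernoulli streams [16]. Our contribution is to apply one such product to a poor set and an optimal set jointly, so that the unknown optimum cancels. We are not aware of an earlier analysis of greedy sampling along these lines.

## 3. Model and problem formulation

### 3.1. Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Each edge $uv$ has probabilities $0\le p_{uv}\le p'_{uv}\le1$. We are given a truth set $T\subseteq V$ and a nonempty set $R\subseteq V$ of infectious nodes.

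For a boost set $B\subseteq V$, the *Boosting Independent Cascade* process starts with $T$ active. A newly active node $u$ makes one attempt to activate each out-neighbor $v$. Attempts are independent, and succeed with probability $p'_{uv}$ if $v\in B$ and $p_{uv}$ otherwise.

### 3.2. Problem definition

Let $f(B)$ be the expected number of nodes of $R$ that become active; this is $f_R(T,B)$ in [1]. Fix $1\le k\le n$, and call a subset of $V$ with $k$ elements a *$k$-set*.

**Definition 1.** The BRCM problem is to find a $k$-set $B$ that maximizes $f(B)$.

We write $\mathrm{OPT}=f(B_O^*)$ for the maximum and assume $\mathrm{OPT}>0$. Otherwise every $k$-set is optimal and (1) is undefined. Throughout, $\varepsilon,\delta\in(0,1)$ and $\rho=1-1/e$.

## 4. Approximation algorithm

### 4.1. Random samples

**Definition 2.** A *sample* $g$ consists of a uniformly random root $r\in R$ and an independent status for each edge $uv$. The edge is *live* with probability $p_{uv}$, *live-upon-boost* with probability $p'_{uv}-p_{uv}$, and *blocked* otherwise. A *route* is a directed path from $T$ to $r$, possibly of length zero, with no blocked edge and at most $k$ live-upon-boost edges. For a route $P$, let $H(P)$ be the set of heads of its live-upon-boost edges.

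The routes make up the $k$-PRR graph of [1]. All the proofs below hold whether or not routes may repeat nodes. Put $I_g(B)=1$ if some route has $H(P)\subseteq B$, and $I_g(B)=0$ otherwise.

**Lemma 1.** *For every $k$-set $B$, we have $f(B)=|R|\cdot\mathbb E[I_g(B)]$.*

**Proof.** Call $uv$ *open* if it is live, or if it is live-upon-boost and $v\in B$. Edges are open independently, with the success probabilities of Section 3.1. Each edge is tried at most once, so we may draw the outcomes in advance. Then $r$ becomes active exactly when a simple open path leads from $T$ to $r$.

The live-upon-boost edges of such a path have distinct heads in $B$, so it is a route with $H(P)\subseteq B$. Conversely, every route with $H(P)\subseteq B$ is open. Now average over $r$. □

### 4.2. Submodular bounds

If some route has $H(P)=\emptyset$, put $\Phi_g=\Psi_g=V$. Otherwise put

$$
\Phi_g=\bigcup_{P:\,|H(P)|=1}H(P),\qquad \Psi_g=\bigcup_{P}H(P),
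$$

where $P$ ranges over routes. Say that $B$ *covers* a set if it intersects it. For a $k$-set $B$, define

$$
f^-(B)=|R|\cdot\Pr[B\text{ covers }\Phi_g],\qquad f^+(B)=|R|\cdot\Pr[B\text{ covers }\Psi_g].
$$

These are the functions $f_R^-(T,B)$ and $f_R^+(T,B)$ of [1]. There, samples with a live route are counted by a separate constant, which our convention $\Phi_g=\Psi_g=V$ absorbs. Write $\mathrm{OPT}_L$ and $\mathrm{OPT}_U$ for their maxima over $k$-sets.

**Lemma 2.** *For every $k$-set $B$, we have $f^-(B)\le f(B)\le f^+(B)$.*

**Proof.** We compare the three indicators for a fixed $g$. If some route has $H(P)=\emptyset$, all three equal $1$. Suppose there is no such route. If $v\in B\cap\Phi_g$, then some route has $H(P)=\{v\}$, so $I_g(B)=1$. If $I_g(B)=1$, then some nonempty $H(P)$ lies in $B\cap\Psi_g$. Take expectations and use Lemma 1. □

In particular, $\mathrm{OPT}_U\ge\mathrm{OPT}>0$. Also, $\mathrm{OPT}_L>0$ exactly when some path from $T$ to $R$ has $p'_{uv}>0$ on every edge and $p_{uv}=0$ on at most one. A shortest-path computation decides this.

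### 4.3. Node selection

Let $S_1,S_2,\ldots$ be independent copies of an arbitrary random set $S\subseteq V$. Write

$$
h(B)=\Pr[B\text{ covers }S],\qquad N_t(B)=\#\{i\le t: B\text{ covers }S_i\}.
$$

A *greedy set at time $t$* is built from $\emptyset$ in $k$ steps, each adding a new node that increases $N_t$ the most. Ties are broken arbitrarily.

**Algorithm 1** Node Selection for $S$.

1. Set $\ell=\left\lceil 5\varepsilon^{-2}\ln\left(2\binom nk/\delta\right)\right\rceil$.
2. For $t=\ell,2\ell,4\ell,\ldots$, extend the sample to $S_1,\ldots,S_t$ and compute a greedy set $B$.
3. Return $B$ the first time that $N_t(B)\ge\ell$.

**Lemma 3.** *A greedy set $B$ at time $t$ satisfies $N_t(B)\ge\rho N_t(A)$ for every $k$-set $A$.*

**Proof.** Let $B_j$ consist of the first $j$ chosen nodes, and put $D_j=N_t(A)-N_t(B_j)$. At least $D_j$ samples are covered by $A$ and not by $B_j$. Some node of $A$ covers at least a $1/k$ fraction of them, so the next step gains at least $D_j/k$. Hence $D_{j+1}\le(1-1/k)D_j$, and $D_k\le(1-1/k)^kN_t(A)\le N_t(A)/e$. □

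The next lemma is the key step. It bounds the chance that a less likely event keeps pace with a more likely one for $\ell$ occurrences. The bound does not depend on how rare the events are.

**Lemma 4.** *Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ of $\{0,1\}$-valued variables, where $X$ and $Y$ may be dependent. Suppose that $0<c\le1$ and $\mathbb EX\le(1-\varepsilon)c\,\mathbb EY$. Put $x_t=\sum_{i\le t}X_i$ and $y_t=\sum_{i\le t}Y_i$. Then, for every $\ell>0$,*

$$
\Pr[\,x_t\ge\ell\text{ and }x_t\ge c\,y_t\text{ for some }t\,]\le e^{-\varepsilon^2\ell/5}.
$$

**Proof.** Put $a=\varepsilon/2$ and $b=(1-\varepsilon)a$, and consider

$$
M_t=\prod_{i\le t}(1+aX_i)(1-cbY_i)=(1+a)^{x_t}(1-cb)^{y_t}.
$$

The factors are positive and independent. The cross term in each is nonpositive, so its mean is at most

$$
1+a\,\mathbb EX-cb\,\mathbb EY\le1.
$$

Consequently, for every $\lambda>1$,

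$$
\Pr[M_t\ge\lambda\text{ for some }t]\le1/\lambda. \tag{2}
$$

This is Ville's inequality. To verify it, freeze the product when it first reaches $\lambda$. Each step either leaves the frozen product unchanged or multiplies it by an independent factor of mean at most $1$, so its mean never exceeds $1$. Apply Markov's inequality at time $t$ and let $t\to\infty$.

Now suppose that $x_t\ge\ell$ and $x_t\ge cy_t$. Concavity gives $1-cb\ge(1-b)^c$, and

$$
(1+a)(1-b)=1+\varepsilon a-(1-\varepsilon)a^2\ge1+\varepsilon^2/4.
$$

Therefore

$$
M_t\ge(1+a)^{x_t}(1-b)^{cy_t}\ge\big((1+a)(1-b)\big)^{x_t}\ge(1+\varepsilon^2/4)^{\ell}\ge e^{\varepsilon^2\ell/5}.
$$

The last step uses $\ln(1+z)\ge z/(1+z)$ with $z=\varepsilon^2/4\le1/4$. The claim follows from (2). □

**Lemma 5.** *Suppose that $q=\max_{|A|=k}h(A)>0$. Algorithm 1 draws at most $4\ell/q$ samples in expectation. With probability at least $1-\delta/2$, its output satisfies $h(B)\ge(1-\varepsilon)\rho q$.*

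**Proof.** Fix a $k$-set $A$ with $h(A)=q$, and any $k$-set $B$ with $h(B)<(1-\varepsilon)\rho q$. If $B$ is returned at time $t$, then $N_t(B)\ge\ell$, and $N_t(B)\ge\rho N_t(A)$ by Lemma 3. Apply Lemma 4 with $c=\rho$, where $X_i$ and $Y_i$ indicate that $B$ and $A$, respectively, cover $S_i$. It shows that $B$ is returned with probability at most

$$
e^{-\varepsilon^2\ell/5}\le\frac{\delta}{2\binom nk}.
$$

Summing over these sets $B$ proves the guarantee.

Let $\tau\ge2\ell$ be the time at which $A$ covers its $2\ell$-th sample, so that $\mathbb E\tau=2\ell/q$. The interval $[\tau,2\tau)$ contains one of the times $\ell,2\ell,4\ell,\ldots$. At that time the greedy set covers at least $2\rho\ell\ge\ell$ samples. Hence the algorithm stops before time $2\tau$. □

The proof of the guarantee uses only that the output is greedy and covers at least $\ell$ samples. It therefore permits any schedule and any additional stopping condition. For example, one may keep the test of [1], remove its cap, and require $N_t(B)\ge\ell$ before returning.

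### 4.4. Data-dependent approximation

**Algorithm 2** Sandwich Approximation.

1. If $\mathrm{OPT}_L>0$, obtain $B_L$ from Algorithm 1 with $S=\Phi_g$. Otherwise let $B_L$ be any $k$-set.
2. Obtain $B_U$ from Algorithm 1 with $S=\Psi_g$.
3. Let $B_O$ be any $k$-set, such as the heuristic set of [1].
4. Return a set $B\in\{B_L,B_U,B_O\}$ with the largest value of $f$.

**Theorem 1.** *Let $\mathrm{OPT}>0$ and $\varepsilon,\delta\in(0,1)$, and put*

$$
\alpha=\max\left\{\frac{\mathrm{OPT}_L}{\mathrm{OPT}},\ \frac{f(B_U)}{f^+(B_U)}\right\}.
$$

*With probability at least $1-\delta$, the output of Algorithm 2 satisfies*

$$
f(B)\ge\alpha(1-\varepsilon)(1-1/e)\,\mathrm{OPT}\ge\alpha(1-1/e-\varepsilon)\,\mathrm{OPT}.
$$

*The expected number of samples is at most $4\ell|R|\,(1/\mathrm{OPT}_L+1/\mathrm{OPT}_U)$, where the first term is omitted if $\mathrm{OPT}_L=0$.*

**Proof.** The set $B_U$ has covered a sample, so $f^+(B_U)>0$ almost surely and $\alpha$ is well defined. Put $\beta=(1-\varepsilon)\rho\ge\rho-\varepsilon$. Lemma 5 gives the sample bound. It also shows that, with probability at least $1-\delta$, both

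$$
f^-(B_L)\ge\beta\,\mathrm{OPT}_L\qquad\text{and}\qquad f^+(B_U)\ge\beta\,\mathrm{OPT}_U
$$

hold; the first is trivial if $\mathrm{OPT}_L=0$. On this event, Lemma 2 yields

$$
f(B)\ge f(B_L)\ge f^-(B_L)\ge\frac{\mathrm{OPT}_L}{\mathrm{OPT}}\,\beta\,\mathrm{OPT}
$$

and

$$
f(B)\ge f(B_U)=\frac{f(B_U)}{f^+(B_U)}\,f^+(B_U)\ge\frac{f(B_U)}{f^+(B_U)}\,\beta\,\mathrm{OPT}.\qquad\square
$$

This establishes the ratio (1). If $\mathrm{OPT}_L\ge k$, the expected number of samples is at most

$$
\frac{8\ell|R|}{k}=O\!\left(\frac{|R|\left(\ln\binom nk+\ln(2/\delta)\right)}{\varepsilon^2k}\right),
$$

which is at most a constant times the cap in [1, Eq. (4)]. When routes may repeat nodes, a sample costs $O(n+m)$ time. Indeed, $\Phi_g$ and $\Psi_g$ can be read off from the distances from $T$ and to $r$, with live edges of length $0$ and live-upon-boost edges of length $1$.

As in [1], Step 4 evaluates $f$ exactly, which is #P-hard in general. Lemma 4 lets us avoid this. Run Steps 1–3 with parameters $\varepsilon/2$ and $\delta/2$, let $\ell$ be the resulting threshold, and use the following step.

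**Step 4′.** If all three candidates have $f=0$, return any of them. (This is a reachability test on the edges that can be open.) Otherwise draw fresh samples until some candidate has had $I_g=1$ on $\ell$ of them, and return such a candidate.

**Corollary 1.** *If $\mathrm{OPT}>0$, this variant has the approximation guarantee of Theorem 1 with probability at least $1-\delta$. Given the candidates, if the best one $C$ has $f(C)>0$, then Step 4′ draws at most $\ell|R|/f(C)$ samples in expectation.*

**Proof.** Condition on the candidates. If $f(C)=0$, the step returns a best candidate. Otherwise it stops no later than the $\ell$-th success of $C$, which gives the sample bound.

The returned candidate has $\ell$ successes, and at least as many as $C$. Apply Lemmas 1 and 4 with $c=1$ and with $\varepsilon/2$ in place of $\varepsilon$. Each of the at most two candidates with value below $(1-\varepsilon/2)f(C)$ is returned with probability at most $\delta/4$.

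By Theorem 1, $f(C)\ge\alpha(1-\varepsilon/2)\rho\,\mathrm{OPT}$ with probability at least $1-\delta/2$. The total failure probability is thus at most $\delta$, and $(1-\varepsilon/2)^2\ge1-\varepsilon$ completes the proof. □

## 5. Conclusion

The sandwich guarantee for BRCM holds on every instance with positive optimum once sampling continues until the greedy set covers $\ell$ samples. Its probabilistic content is Lemma 4, which handles both the unknown optimum and the random stopping time. Since Lemma 5 concerns an arbitrary random set, it also applies to other objectives that are coverage probabilities. One question left open here is whether the guarantee can be reached in polynomial time when the optima of the bounds are exponentially small.

## Appendix A. The printed stopping rule is insufficient

Appendix B of [1] replaces $\mathrm{OPT}_L$ by $k$ in the denominator of a sufficient sample size. That step requires $\mathrm{OPT}_L\ge k$. Seeds count toward their own influence, but boost nodes need not become active, so the inequality can fail. The resulting cap does not depend on the edge probabilities, and this invalidates the guarantee.

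**Proposition 1.** *Fix $0<\varepsilon<\rho$ and $0<\delta<1/2$. Suppose that Algorithm 4 of [1] breaks ties without consulting the edge probabilities. Then, on some instance, it misses the ratio (1) with probability at least $1/2$.*

**Proof.** Take $k=1$, $T=\{s\}$ and $R=\{r_1,\ldots,r_{12}\}$, with the twelve edges $sr_i$ and no other nodes or edges. For a small $\gamma>0$, let $p=p'=\gamma^2$ on every edge, except that $p'=\gamma$ on one edge $sr_j$.

On singletons, $f^-=f=f^+>0$, so (1) equals $\rho-\varepsilon$. The node $r_j$ has value at least $\gamma$, and every other node has value $12\gamma^2$. If $12\gamma<\rho-\varepsilon$, only $\{r_j\}$ meets the guarantee.

The algorithm draws at most $\Theta$ samples, for some $\Theta$ independent of $\gamma$ and $j$. If it is fed only samples without routes, the distribution of its three candidates is also independent of $\gamma$ and $j$. Choose $j$ so that $\{r_j\}$ is among these candidates with probability at most $3/12$.

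A true sample contains a route with probability at most $\gamma$. If also $\gamma\le1/(4\Theta)$, the true run therefore differs from the run without routes with probability at most $1/4$. So, with probability at least $1/2$, the set $\{r_j\}$ is not a candidate and cannot be returned. □
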